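\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\Pb{{\bf P}}
\def\Eb{{\bf E}}
\def\Var{{\rm Var}}
\def\done{\hfill$\square$\medskip}
\def\tod{\stackrel{\mathcal D}{\longrightarrow}}
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of optimal adaptivity for tests based on sup-functionals of weighted empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stepanova and Pavlenko showed that the one-sided Kolmogorov--Smirnov test with an iterated-logarithm weight, calibrated by a Brownian bridge, has the prescribed asymptotic level and detects sparse normal and chi-square mixtures everywhere above Ingster's boundary. A short proof of both assertions is given. The level, previously obtained from the theory of weighted approximations, is derived from a pathwise upper bound on the uniform empirical process. This bound needs only Skorokhod's embedding and the law of large numbers, and it yields the null limit for every upper-class weight. The power is obtained for both mixture models at once, from one standardized count whose variance is at most one plus its mean.
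\end{abstract}

\section{Introduction}

A goodness-of-fit test based on the empirical process becomes sensitive to the tails of a distribution when the process is divided by a weight that vanishes at zero and one. The weight $\sqrt{u(1-u)}$ gives the higher criticism statistic of Donoho and Jin \cite{DJ}, which attains the detection boundary of Ingster \cite{Ing} for sparse mixtures but diverges under the null hypothesis. Stepanova and Pavlenko \cite{SP} showed that, with an extra iterated-logarithm factor in the weight, the boundary is attained by a test of asymptotic level $\alpha$ with a fixed critical value.

This result, Theorems 4.1 and 4.2 in \cite{SP}, has two parts. The level is taken there from a deep limit theorem of M.~Cs\"org\H{o}, S.~Cs\"org\H{o}, Horv\'ath, and Mason \cite{CCHM}, and the power is found by tail calculations in several parameter regimes. In this paper both parts are proved from textbook facts. For the level, the point is that the empirical process need not be \emph{approximated} near the end-points. It is enough to \emph{dominate} it there by the running maximum of a Wiener process, and this takes a few lines. For the power, we keep the thresholds of \cite{DJ} and reduce the rest of the argument to one calculation, valid in both models and in all regimes.

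Section 2 introduces the statistics and reviews the existing proofs. The null limit is stated in Section 3 and the main theorems in Section 4; these results are numbered as in \cite{SP}. Section 5 records the origin of the ideas used. All proofs are in Section 6, and Section 7 concludes.

Throughout, $B$ is a Brownian bridge, $W$ is a standard Wiener process, and $W^*(t)=\max_{0\le v\le t}|W(v)|$. We write $\mathbb U_n$ for the empirical distribution function (EDF) of $n$ iid uniform $U(0,1)$ variables, and $e_n(u)=\sqrt n(\mathbb U_n(u)-u)$. The symbol $\tod$ means convergence in distribution, $\varphi$ is the standard normal density, and $x^+=\max(x,0)$.

\section{Statement of the problem and motivation}

\subsection{Test statistics}

Let $X_1,\ldots,X_n$ be iid, and let the null hypothesis $H_0$ specify a continuous distribution function $F_0$. The $p$-values $Y_i=1-F_0(X_i)$ are uniform under $H_0$. Denote their EDF by $\mathbb G_n$.

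\medskip
\noindent\textbf{Definition 1.} Let $q:(0,1)\to(0,\infty)$ be symmetric about $1/2$, nondecreasing near zero, and bounded away from zero on compact subintervals. It is an \textit{Erd\H{o}s--Feller--Kolmogorov--Petrovski (EFKP) upper-class function} if, for some constant $0\le c<\infty$,
\begin{equation}\label{efkp}
\limsup_{u\downarrow0}|B(u)|/q(u)=c\quad\text{a.s.}
\end{equation}

By Khinchine's law of the iterated logarithm, an example with $c=\sqrt2$ is
\begin{equation}\label{q}
q(u)=\sqrt{u(1-u)\log\log\frac1{u(1-u)}}.
\end{equation}
For an interval $I=(a,b)$ with $0\le a<b\le1$, put
\[
T_n^+(q,I)=\sup_{u\in I}\frac{\sqrt n(\mathbb G_n(u)-u)}{q(u)},\qquad
T^+(q,I)=\sup_{u\in I}\frac{B(u)}{q(u)}.
\]
The two-sided versions $T_n(q,I)$ and $T(q,I)$ have absolute values in the numerators.

\subsection{Motivation}

When $c>0$, as for the weight (\ref{q}), the end-points contribute to the supremum even in the limit, so Donsker's theorem alone does not give the null distribution. The proof of Theorem 4.2.3 in \cite{CCHM}, on which \cite{SP} relies, overcomes this by constructing Brownian bridges $B_n$ such that
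\begin{equation}\label{wa}
\sup_{1/n\le u\le1-1/n}\frac{n^{\eta}|e_n(u)-B_n(u)|}{(u(1-u))^{1/2-\eta}}=O_P(1),\qquad 0\le\eta<1/4.
\end{equation}
The original construction uses the Koml\'os--Major--Tusn\'ady approximation. Later ones avoid it (see \cite{CH,Mason,Shorack}), but they still have to estimate the coupling error at all scales. For a related statistic, D\"umbgen and Wellner \cite{DW} use no coupling and instead sum exponential maximal inequalities over a fine partition of $(0,1)$. The proof below needs neither a coupling rate nor an exponential maximal inequality.

As for the power, the proof in \cite{SP} runs separately for $r\ge1/4$ and $r<1/4$, in the notation of Section 4. The second case splits again according to which component of the mixture dominates the variance, and the chi-square model calls on noncentral tail asymptotics from \cite{DJ}. We shall not need these steps either.

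\section{Asymptotic distribution theory under the null hypothesis}

We use two classical facts.

\medskip
\noindent\textbf{Fact 1 (Donsker; Theorem 19.3 in \cite{vdV}).} \textit{The process $e_n$ converges in distribution to $B$ with respect to the uniform norm. In particular, if $J\subset(0,1)$ is an interval and $\inf_Jq>0$, then $\sup_Je_n/q\tod\sup_JB/q$ and $\sup_J|e_n|/q\tod\sup_J|B|/q$.}

\medskip
\noindent\textbf{Fact 2 (Skorokhod; Theorem 14.1 in \cite{Kal}).} \textit{Given a distribution with mean zero and variance one, there exist a Wiener process $W$ and random times $0=\tau_0\le\tau_1\le\cdots$, with iid increments of mean one, such that the differences $W(\tau_k)-W(\tau_{k-1})$, $k\ge1$, are iid with the given distribution.}

\medskip
The following one-sided bound takes the place of (\ref{wa}).

\medskip
\noindent\textbf{Lemma 3.1.} \textit{Let $\lambda>1$. One can construct copies of the processes $e_n$, standard Wiener processes $W_n$, and nonnegative random variables $K_n=O_P(1)$ such that, with probability tending to one,}
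\begin{equation}\label{dom}
|e_n(u)|\le\lambda W_n^*(u)+K_n\sqrt u\quad\text{for all }0<u<1.
\end{equation}

Passing to the running maximum costs nothing, because $q$ is monotone near zero, and the term $K_n\sqrt u$ is negligible against any EFKP upper-class function. This gives the null limit in the full generality of \cite{SP}.

\medskip
\noindent\textbf{Proposition 3.1.} \textit{Let $q$ be an EFKP upper-class function and let $I=(a,b)$, $0\le a<b\le1$. Under $H_0$, as $n\to\infty$,
\[
T_n^+(q,I)\tod T^+(q,I),\qquad T_n(q,I)\tod T(q,I).
\]
If, in addition, $q$ is bounded and $\Pb(T^+(q,I)\ge t)=\alpha<1$, then $\Pb_{H_0}(T_n^+(q,I)\ge t)\to\alpha$.}

\section{Attainment of the Ingster detection boundary}

Fix $1/2<\beta<1$ and $0<r<1$, and put $\varepsilon_n=n^{-\beta}$ and $\mu_n=\sqrt{2r\log n}$. In the \textit{normal model} one tests
\[
H_0:X_i\sim N(0,1)\quad\text{against}\quad H_{1,n}:X_i\sim(1-\varepsilon_n)N(0,1)+\varepsilon_nN(\mu_n,1).
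\]
In the \textit{chi-square model}, with a fixed number $\nu\ge1$ of degrees of freedom, one tests
\[
H_0:X_i\sim\chi^2_\nu(0)\quad\text{against}\quad H_{1,n}:X_i\sim(1-\varepsilon_n)\chi^2_\nu(0)+\varepsilon_n\chi^2_\nu(\mu_n^2),
\]
where the argument of $\chi^2_\nu$ is the noncentrality parameter. Ingster's detection boundary is
\[
\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta<3/4,\\(1-\sqrt{1-\beta})^2,&3/4\le\beta<1.\end{cases}
\]
It is an increasing bijection of $(1/2,1)$ onto $(0,1)$. Its inverse equals $1/2+r$ for $r\le1/4$ and $1-(1-\sqrt r)^2$ for $r\ge1/4$, that is,
\begin{equation}\label{inv}
\rho^{-1}(r)=\frac{1+s}2-(\sqrt s-\sqrt r)^2,\qquad s=\min(4r,1).
\end{equation}

\noindent\textbf{Theorem 4.1.} \textit{Consider the normal model. Let $q$ be given by {\rm(\ref{q})}, let $I=(0,b)$ with $0<b\le1$, and let $t_\alpha$ satisfy $\Pb(T^+(q,I)\ge t_\alpha)=\alpha\in(0,1)$. Then
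\[
\Pb_{H_0}\left(T_n^+(q,I)\ge t_\alpha\right)\to\alpha,
\]
and, whenever $r>\rho(\beta)$,}
\[
\Pb_{H_{1,n}}\left(T_n^+(q,I)\ge t_\alpha\right)\to1.
\]

\noindent\textbf{Theorem 4.2.} \textit{The same conclusions hold in the chi-square model.}

\medskip
Theorems 4.1 and 4.2 of \cite{SP} are the case $b=1$. The test involves neither $\beta$ nor $r$, which is the meaning of optimal adaptivity.

\medskip
\noindent\textit{Remark 4.1.} The proof applies unchanged to every bounded EFKP upper-class function with $q(u)\le u^{1/2-o(1)}$ as $u\downarrow0$, in particular to the weights in Remark 4.2 of \cite{SP}. It also gives a rate: if $r>\rho(\beta)$, then $\Pb_{H_{1,n}}(T_n^+(q,I)\ge n^{\gamma})\to1$ for each $\gamma<\rho^{-1}(r)-\beta$.

\medskip
\noindent\textit{Remark 4.2.} The interval $I$ cannot be arbitrary, contrary to Remark 4.1 of \cite{SP}. A sample from $H_{1,n}$ arises from a null sample by altering $O_P(n^{1-\beta})$ observations. If $0<a<b<1$, this changes $T_n^+(q,(a,b))$ by $O_P(n^{1/2-\beta})=o_P(1)$, so the statistic has the same limit distribution under both hypotheses.

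\section{Further remarks and comments}

The ingredients of Lemma 3.1 are old. Strassen \cite{Str} combined Skorokhod's embedding with the strong law for the embedding times, and Breiman \cite[Chapter 13]{Bre} applied the embedding to the empirical process through exponential spacings. The closest precedent known to us for the way the lemma is used is display (30) of Cs\"org\H{o}, Szyszkowicz, and Wang \cite{CSW}. Working with partial sums, and after an approximation based on Sakhanenko's inequality, they use the monotonicity of $q$ to dominate a Wiener process run on a slower clock. Here domination replaces the approximation altogether: the error in the clock is absorbed, by Brownian scaling, into the factor $\lambda$.

The power argument is a shortening of the standard one. The exponents $4r$ and $1$ in (\ref{inv}), and the use of Chebyshev's inequality at a single threshold, are due to Donoho and Jin \cite{DJ}. General criteria of this type appear in Cai and Wu \cite{CW}, D\"umbgen and Wellner \cite{DW}, and Arias-Castro and Ying \cite{AY}. The last authors work with logarithmic tail asymptotics, and their Remark 1 notes that the criterion simplifies when the expected null count diverges. Inequality (\ref{var}) below is a finite-sample form of that observation. It also covers an expected null count of one, so the exponent $s=1$ needs no separate treatment. Kipnis \cite{Kip} unifies many models by approximating the law of the non-null $p$-values. For our two models, the pathwise inequality in (\ref{R}) is enough.

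\section{Proofs}

\noindent\textit{Proof of Lemma 3.1.} Apply Fact 2 to the law of $E-1$, where $E$ is standard exponential. Then $\Gamma_k=k+W(\tau_k)$, $k\ge1$, are the arrival times of a unit-rate Poisson process $N$; put $\Gamma_0=0$. If $N(t)=k$, then $\Gamma_k\le t<\Gamma_{k+1}$, that is, $W(\tau_k)\le t-N(t)<1+W(\tau_{k+1})$. Hence
\[
|N(t)-t|\le1+W^*(\tau_{N(t)+1}).
\]
By the strong law of large numbers, $\tau_k/k\to1$ and $N(t)/t\to1$ a.s., so $\tau_{N(t)+1}\le\lambda t$ for all large $t$. On any bounded interval $(0,t_0]$ the ratio $|N(t)-t|/\sqrt t$ is bounded, because $N$ vanishes near zero. Thus there is an a.s.\ finite random variable $K\ge0$ such that
\begin{equation}\label{poi}
|N(t)-t|\le W^*(\lambda t)+K\sqrt t\quad\text{for all }t>0.
\end{equation}

The ratios $\Gamma_k/\Gamma_{n+1}$, $1\le k\le n$, are jointly distributed as uniform order statistics. We may therefore take $n\mathbb U_n(u)=N(u\Gamma_{n+1})$ for $0<u<1$, so that
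\[
\sqrt n\,e_n(u)=\bigl(N(u\Gamma_{n+1})-u\Gamma_{n+1}\bigr)+u(\Gamma_{n+1}-n).
\]
On the event $\{\Gamma_{n+1}\le\lambda n\}$, whose probability tends to one, (\ref{poi}) now gives (\ref{dom}) with
\[
W_n(u)=\frac{W(\lambda^2nu)}{\lambda\sqrt n},\qquad K_n=K\sqrt\lambda+\frac{|\Gamma_{n+1}-n|}{\sqrt n}.
\]
Here $W_n$ is a standard Wiener process by scaling, and $K_n=O_P(1)$ since $\Eb(\Gamma_{n+1}-n)^2=n+2$. \done

\noindent\textit{Proof of Proposition 3.1.} We first read off two consequences of (\ref{efkp}). As $u\downarrow0$, we have $\Pb(|B(u)|>(c+1)q(u))\to0$. Since $B(u)\sim N(0,u(1-u))$, this forces
\begin{equation}\label{small}
\sqrt u/q(u)\to0.
\end{equation}
Writing $B(u)=W(u)-uW(1)$, we see that $(B-W)/q\to0$ at zero. By Blumenthal's zero-one law and symmetry, $W/q$ and $-W/q$ have the same nonrandom upper limit there. Therefore
\begin{equation}\label{ls}
\limsup_{u\downarrow0}\frac{B(u)}{q(u)}=\limsup_{u\downarrow0}\frac{|W(u)|}{q(u)}=c\quad\text{a.s.}
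\end{equation}

\textit{The end-points.} Let $t>c$, and choose $\lambda>1$ with $\lambda c<t$. If $q$ is nondecreasing on $(0,\delta]$, then (\ref{dom}) implies
\[
\sup_{0<u\le\delta}\frac{|e_n(u)|}{q(u)}\le\lambda\sup_{0<u\le\delta}\frac{|W_n(u)|}{q(u)}+K_n\sup_{0<u\le\delta}\frac{\sqrt u}{q(u)}.
\]
The law of the first term on the right is free of $n$, and by (\ref{ls}) it concentrates at $\lambda c$ as $\delta\downarrow0$. The coefficient of $K_n$ tends to zero by (\ref{small}). The right side of (\ref{dom}) is continuous, so it bounds $|e_n(u-)|$ as well, and reflecting the sample about $1/2$ gives the same estimate near one. Hence
\begin{equation}\label{tail}
\lim_{\delta\downarrow0}\limsup_{n\to\infty}\Pb\left(\sup_{u\notin(\delta,1-\delta)}\frac{|e_n(u)|}{q(u)}\ge t\right)=0\quad\text{for every }t>c.
\end{equation}

\textit{Convergence.} If $0<a<b<1$, Fact 1 applies directly, so suppose that $a=0$ or $b=1$. Write $M_n=\sup_Ie_n/q$ and $M=\sup_IB/q$. By (\ref{ls}) and the time-reversibility of $B$, we have $c\le M<\infty$ a.s. Let $M^\delta$ be the supremum of $B/q$ over $J=I\cap(\delta,1-\delta)$, so that $M^\delta\uparrow M$ as $\delta\downarrow0$. Applying Fact 1 on $J$ and then letting $\delta\downarrow0$, we obtain for every real $t$
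\[
\liminf_{n\to\infty}\Pb(M_n>t)\ge\Pb(M>t),\qquad\limsup_{n\to\infty}\Pb(M_n\ge t)\le\Pb(M\ge t).
\]
The second inequality uses (\ref{tail}) when $t>c$; when $t\le c$, its right side is one. Thus $M_n\tod M$. The same argument applies with $|e_n|$ and $|B|$.

\textit{The level.} Let $q$ be bounded and $\Pb(M\ge t)<1$. It remains to check that $\Pb(M=t)=0$. On $\{M=t\}$, almost surely, $M=M^\delta$ for all small $\delta$. This is clear if $0<a<b<1$, and otherwise it follows from (\ref{efkp}), because then $t>c$. Finally, $M^\delta$ has no atoms: the process $B(u)-2\min(u,1-u)B(1/2)$ is independent of $B(1/2)$, and given this process, $M^\delta$ is a strictly increasing function of $B(1/2)$. \done

\noindent\textit{Proof of Theorems 4.1 and 4.2.} The level is given by Proposition 3.1. Suppose that $r>\rho(\beta)$, that is, $\kappa:=\rho^{-1}(r)-\beta>0$. Put $s=\min(4r,1)>r$ and $u=n^{-s}$, and take $n$ so large that $u<\min(b,1/2)$.

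Let $Z\sim N(0,1)$. In the normal model set $R_\mu=Z+\mu$ and $\nu=1$. In the chi-square model set $R_\mu=\sqrt{(Z+\mu)^2+Q}$, where $Q\sim\chi^2_{\nu-1}(0)$ is independent of $Z$ (with $Q=0$ if $\nu=1$), and replace each observation by its square root, which leaves the $p$-values unchanged. In both models the null and non-null observations are then distributed as $R_0$ and $R_{\mu_n}$, and
\begin{equation}\label{R}
R_0^2\sim\chi^2_\nu(0),\qquad R_\mu\ge Z+\mu.
\end{equation}

Define $x_n>0$ by $\Pb(R_0\ge x_n)=u$. For every $0<\theta<1$, Markov's inequality applied to $\exp(\theta R_0^2/2)$ gives $n^{-s}\le(1-\theta)^{-\nu/2}\exp(-\theta x_n^2/2)$. Hence $x_n\le(\sqrt s+o(1))\sqrt{2\log n}$. Since $\Pb(Z\ge z)\ge\varphi(z^++1)$, a non-null $p$-value is at most $u$ with probability
\[
p_n=\Pb(R_{\mu_n}\ge x_n)\ge\varphi\bigl((x_n-\mu_n)^++1\bigr)\ge n^{-(\sqrt s-\sqrt r)^2-o(1)}.
\]

Under $H_{1,n}$, the count $n\mathbb G_n(u)$ is binomial with success probability $g_n=u+n^{-\beta}(p_n-u)$. By (\ref{inv}) and $\beta>1/2$, the variable $V_n=\sqrt{n/u}\,(\mathbb G_n(u)-u)$ has mean
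\[
m_n=n^{(1+s)/2-\beta}(p_n-u)\ge n^{\kappa-o(1)}-1\to\infty.
\]
Because $nu\ge1$, its variance satisfies, for large $n$,
\begin{equation}\label{var}
\Var(V_n)\le\frac{g_n}u=1+\frac{m_n}{\sqrt{nu}}\le1+m_n.
\end{equation}
By Chebyshev's inequality, $V_n\ge m_n/2$ with probability tending to one. On this event,
\[
T_n^+(q,I)\ge\frac{\sqrt u}{q(u)}\,V_n\ge n^{\kappa-o(1)},
\]
and the right side eventually exceeds $t_\alpha$. \done

\section{Concluding remarks}

The proof shows why the weight (\ref{q}) serves both purposes. It is infinitely larger than $\sqrt u$ near zero, so the crude remainder in (\ref{dom}) disappears and the critical value can be read from a Brownian bridge. It exceeds $\sqrt u$ by less than any power of $1/u$, so it cannot hide the polynomial growth of a single standardized count above the detection boundary.

\end{document}
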